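\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mle}{\widehat{\theta}_n}
\newcommand{\proof}{\noindent\textbf{Proof:} }
\newcommand{\fin}{\hfill$\Box$\medskip}

\title{Unique likelihood roots and the sixth moment of the maximum likelihood estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract}
Bouleau and Chorro relate error structures to maximum likelihood in regular models whose likelihood equation has a unique root, a maximum, for every sample. They work in dimension one, with Gaussian tails and convergence of all moments, and indicate that any finite dimension could be treated. We determine how far this is true for twice continuously differentiable likelihoods with invertible Fisher information. In every dimension $d\geq4$ we construct a smooth model of this kind in which the sixth moment of the normalized error is unbounded. The worst possible probability of an error of fixed size is of order $n^{-3}(\log n)^4$: this is always an upper bound, and no sequence of smaller order is. For errors truncated at one, the moments of order less than six converge in every dimension, and all moments converge if $d\leq 3$. We also give the exact thresholds when the score has a locally bounded moment of order $q\geq2$.

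\medskip
\textbf{Mathematical subject classification (2020):} 62F12, 62B10, 60F10, 26B25, 31C25.

\medskip
\textbf{Keywords:} Maximum likelihood, regular model, Fisher information, convergence of moments, invexity, error structure.

\section{Introduction}
\subsection{Intuitive picture of a large error}

Suppose that a quantity $\theta\in\R^d$ is estimated by maximum likelihood from $n$ independent measurements. In the error calculus of Bouleau and Chorro \cite{BC}, the accuracy on $\theta$ is identified with the inverse $J^{-1}$ of the Fisher matrix. To read this accuracy as a limit of mean squared errors, one must know that large errors are rare. Section 4.3 of \cite{BC} obtains this for $d=1$ from the theory of Ibragimov and Has'minskii \cite{IH}. The model is assumed regular, the likelihood equation is assumed to have one root for each sample, and the passage to any finite dimension is described as easy.

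Uniqueness of the root is introduced there for convenience. In higher dimension it plays a decisive part, as the following heuristic argument suggests.

Imagine a rare measurement telling us that $\theta$ lies in a narrow funnel, with the true value at the mouth and a likelihood increasing towards the other end. To prevail over $n$ ordinary measurements, this likelihood must grow like $e^{nt}$ with the distance $t$ from the mouth. For the information to stay bounded, the funnel then has to become very thin within a distance $(\log n)/n$. We shall see that uniqueness of the root bounds the curvature of its walls, so the mouth has width at most $w\approx((\log n)/n)^2$. Finally, a measurement which locates $\theta$ within $w$ has probability at most of order $w^2$. The chance that the sample contains one is about
$$nw^2\approx n^{-3}(\log n)^4 .$$
We are going to prove that such funnels exist from dimension four onwards, and that nothing worse can happen.

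\subsection{Framework and results}

Let $\Theta$ be an open subset of $\R^d$, with scalar product $(.,.)$, norm $\|.\|$ and canonical basis $(e_i)$. As in \cite{BC,IH}, a model $dP_\theta=f(.,\theta)d\mu$ on a measurable space $E$ is \emph{regular} if $f$ is positive and continuous in $\theta$, and if $\theta\mapsto\sqrt{f(.,\theta)}$ is injective and continuously differentiable into $L^2(\mu)$. As in \cite{BC}, the Fisher matrix $J(\theta)$ of a regular model is always required to be invertible. We put $\ell_x(\theta)=\log f(x,\theta)$.

\medskip
\textbf{Hypothesis (U):} Each $\ell_x$ is of class $C^2$. For every $n\geq1$ and every $(x_1,\ldots,x_n)\in E^n$, the function $L=\sum_i\ell_{x_i}$ has exactly one critical point $\mle$ in $\Theta$, and this point is a global maximum.

\medskip
\textbf{Hypothesis (M$_q$)}, for a real $q\geq2$\textbf{:} The function $\theta\mapsto\E_\theta\|\nabla\ell_X(\theta)\|^q$ is locally bounded.

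\medskip
Hypothesis (U) is the assumption of \cite[Section 4.3]{BC}, to which we add $C^2$ smoothness. No bound or integrability is imposed on the second derivatives. Hypothesis (M$_2$) follows from regularity, so the setting of \cite{BC} corresponds to $q=2$.

Our main result is the following example.

\begin{theorem}\label{lower}
Let $q\geq2$ and $d>q+1$, and let $(\varepsilon_n)$ be any positive sequence tending to $0$. There is a regular model on the open unit ball of $\R^d$, with $C^\infty$ log-likelihoods, which fulfills {\rm(U)} and {\rm(M$_q$)} and satisfies
$$\PP_0\big(\|\mle\|>1/4\big)\geq\varepsilon_n\,n^{1-2q}(\log n)^{2q}\quad\mbox{for infinitely many }n.$$
\end{theorem}

The condition on the dimension, the power of $n$ and the power of the logarithm are all optimal.

\begin{theorem}\label{upper}
Consider a regular model fulfilling {\rm(U)} and {\rm(M$_q$)}, and a compact set $K\subset\Theta$. There are $c,C>0$ such that, for $\theta\in K$, $n\geq1$ and $0<r\leq1$,
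\begin{equation}\label{tail}
\PP_\theta\big(\|\mle-\theta\|\geq r\big)\leq Ce^{-cnr^2}+Cn\Big(\frac{\log n}{nr}\Big)^{2q}.
\end{equation}
If $d\leq q+1$, the second term can be removed. In every dimension, $\sqrt n(\mle-\theta)$ converges in law under $\PP_\theta$ to $\mathcal N(0,J(\theta)^{-1})$.
\end{theorem}

\begin{corollary}\label{moments}
Fix $d\geq1$, $q\geq2$ and $p>0$. The convergence
$$n^{p/2}\,\E_\theta\big[\min(\|\mle-\theta\|,1)^p\big]\longrightarrow\E\,\|\mathcal N(0,J(\theta)^{-1})\|^p$$
holds at every point of every $d$-dimensional regular model fulfilling {\rm(U)} and {\rm(M$_q$)} if and only if $d\leq q+1$ or $p<4q-2$. In the other cases the left-hand side can be unbounded.
\end{corollary}

For $q=2$ the condition is: $d\leq3$ or $p<6$. Thus the Gaussian bound and the convergence of all moments used in \cite[4.3.1--4.3.3]{BC} do not extend to regular models of dimension four. The convergence of second moments, which is what error calculus needs, does extend (proposition \ref{gamma}).

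\medskip
\textbf{Remarks A:} \textbf{i)} In dimension $d$, the method of \cite{IH} requires a Kolmogorov continuity estimate with exponent larger than $d$, usually derived from a score moment of order $q>d$. Under (U), the exact condition for a Gaussian bound turns out to be $q\geq d-1$, the endpoint included. Other deviation inequalities rest on further moment or exponential moment assumptions on the likelihood field, see \cite{Yo,Sp} and, recently, \cite{BD}. We know of no earlier bound of the form (\ref{tail}), and of no earlier example with polynomial tails at a fixed distance under (U).

\textbf{ii)} Asymptotic normality without domination conditions is known for concave criteria (Haberman \cite{Ha}, Niemiro \cite{Ni}) and for geodesically concave ones (Brunel \cite{Br}). Here no geometry is given in advance, and a substitute for concavity has to be deduced from (U). The difference matters: for concave log-likelihoods the second term of (\ref{tail}) is never needed (remark C).\fin

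\section{From uniqueness to approximate concavity}

In sections 2 and 3 the model is regular and fulfills (U).

\subsection{The basic inequality}

\begin{proposition}\label{semi}
Let $B$ be a closed ball in $\Theta$. There is a constant $A$ such that the log-likelihood $L$ of any sample, of any size, satisfies for $\theta,\theta'\in B$
\begin{equation}\label{basic}
L(\theta')\leq L(\theta)+(\nabla L(\theta),\theta'-\theta)+A\,\|\nabla L(\theta)\|\,\|\theta'-\theta\|^2.
\end{equation}
\end{proposition}

\proof The score is centered and has an invertible covariance. Hence, for each $\theta$ and each unit vector $v$, some $x$ satisfies $(v,\nabla\ell_x(\theta))<0$. By compactness there are a finite set $E_0\subset E$ and $c>0$ such that
\begin{equation}\label{surround}
\min_{x\in E_0}(v,\nabla\ell_x(\theta))\leq-c\|v\|\qquad(v\in\R^d,\ \theta\in B).
\end{equation}
We call \emph{weighted likelihood} a finite sum $L_\omega=\sum\omega_i\ell_{x_i}$ with real weights $\omega_i>0$. A point is \emph{good} if it is a global maximum of every weighted likelihood of which it is a critical point.

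\emph{a) A nondegenerate critical point $\theta$ of some $L_\omega$ is good.} By the implicit function theorem, for $\omega'$ near $\omega$, $L_{\omega'}$ has a critical point which tends to $\theta$ as $\omega'\to\omega$. For rational $\omega'$ this point is a global maximum, by (U). In the limit, $\theta$ maximizes $L_\omega$. Now let $\theta$ be critical for another weighted likelihood $L'$. The determinant of $\nabla^2(L'+\varepsilon L_\omega)(\theta)$ is a nonzero polynomial in $\varepsilon$. So, by what precedes, $\theta$ maximizes $L'+\varepsilon L_\omega$ for small $\varepsilon>0$. It therefore maximizes $L'$.

\emph{b) Good points are dense in $B$.} Let $B_1\subset B$ be a closed ball with center $\theta_1$ and boundary $S$. We claim that $L_\omega<L_\omega(\theta_1)$ on $S$ for some weighted likelihood. If not, the convex hull of the functions $\ell_x-\ell_x(\theta_1)$ misses the open cone of strictly negative functions in $C(S)$. The Hahn--Banach theorem then gives a probability $\pi$ on $S$ with $\int\ell_x\,d\pi\geq\ell_x(\theta_1)$ for all $x$. By Jensen's inequality, $\sqrt{f(x,\theta_1)}\leq\int\sqrt{f(x,\theta)}\,d\pi(\theta)$, whence
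$$1\leq\int_S\int_E\sqrt{f(x,\theta_1)f(x,\theta)}\,d\mu(x)\,d\pi(\theta).$$
This contradicts identifiability and proves the claim.

Add the points of $E_0$ with small positive weights. We obtain a nonempty open set $O$ of weights for which $L_\omega$ has a critical point in the interior of $B_1$. By (\ref{surround}), $(\theta,\omega)\mapsto\nabla L_\omega(\theta)$ is a $C^1$ submersion on ${\rm int}(B_1)\times O$. Its zero set is a $C^1$ manifold of the same dimension as $O$, and it projects onto $O$. By Sard's theorem the projection has a regular point $(\theta,\omega)$. There $\nabla^2L_\omega(\theta)$ is invertible, because a vector $v$ of its kernel gives a tangent vector $(v,0)$ killed by the projection. By a), $\theta$ is good.

\emph{c) Conclusion.} Let $\theta\in B$ be good and let $\theta'\in B$. Consider the inequalities in $\eta\in\R^d$
$$(\eta,\nabla\ell_x(\theta))\geq\ell_x(\theta')-\ell_x(\theta),$$
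where $x$ runs over $E_0$ and the points of the sample. If a nonnegative combination of these gradients vanishes, the same combination of the right-hand sides is nonpositive, since $\theta$ is good. By Farkas' lemma the system has a solution $\eta$. Taylor's formula gives
$$(\eta-(\theta'-\theta),\nabla\ell_x(\theta))\geq-C\|\theta'-\theta\|^2\qquad(x\in E_0),$$
where $C$ depends only on $E_0$ and $B$. By (\ref{surround}), $\|\eta-(\theta'-\theta)\|\leq(C/c)\|\theta'-\theta\|^2$. Summing the inequalities of the system over the sample gives (\ref{basic}) with $A=C/c$. By continuity it extends to every $\theta\in B$.\fin

\textbf{Remark B:} The existence of $\eta$ in c) is the characterization of functions that are invex with respect to a common kernel, see Mart\'{\i}nez-Legaz \cite{ML}. Steps a) and b) are needed because (U) only provides integer weights. A related inequality for geodesically convex functions is \cite[Lemma 5]{Br}.\fin

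\subsection{Three geometric consequences}

Fix a compact set $K\subset\Theta$. There are $A$ and $r_0\leq1/2$, with $Ar_0\leq1/4$, such that for each $\theta_0\in K$ the closed ball $B(\theta_0,2r_0)$ lies in $\Theta$ and (\ref{basic}) holds on it. We put $A_1=8A\sqrt d$. Below, $\theta_0\in K$ and $L$ is the log-likelihood of an arbitrary sample.

\begin{lemma}\label{mid}
Let $0<t\leq r_0$, $\|\theta^*-\theta_0\|\leq t$, and let $w>0$ satisfy $A_1t^2\leq w\leq t$. Every $\theta$ within distance $w/(4\sqrt d)$ of $(\theta_0+\theta^*)/2$ satisfies
$$2L(\theta)\geq L(\theta^*)+\min_{i,\pm}L(\theta_0\pm we_i).$$
\end{lemma}

\proof Choose $v=\theta_0\pm we_i$ with $(\nabla L(\theta),v-\theta_0)\leq-w\|\nabla L(\theta)\|/\sqrt d$. We have $\|\theta^*-\theta\|^2+\|v-\theta\|^2\leq4t^2$. Two applications of (\ref{basic}) give
$$L(\theta^*)+L(v)-2L(\theta)\leq\|\nabla L(\theta)\|\Big(-\frac w{\sqrt d}+\frac w{2\sqrt d}+4At^2\Big)\leq0.$$\fin

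\begin{lemma}\label{scale}
Put $Y(t)=\max_{B(\theta_0,t)}L-L(\theta_0)$. Then $Y(r)\leq7(r/t)Y(t)$ for $0<t\leq r\leq r_0$.
\end{lemma}

\proof Let $\sigma>Y(t)$. The maximum of $L(\theta)-\sigma\|\theta-\theta_0\|^2/t^2$ on $B(\theta_0,t)$ is attained at an interior point, where $\|\nabla L\|\leq2\sigma/t$. Inequality (\ref{basic}) at this point gives $Y(r)\leq Y(t)+(2r+4Ar^2)2\sigma/t\leq7r\sigma/t$.\fin

We denote by $\Sigma_r$ the boundary of the cube $\theta_0+[-r/\sqrt d,r/\sqrt d]^d$, with its surface measure (the counting measure if $d=1$). The next lemma is a Sobolev inequality which, thanks to (\ref{basic}), remains valid at the critical exponent.

\begin{lemma}\label{sob}
If $d\leq q+1$ and $r\leq r_0$, then
$$\max_{\Sigma_r}e^L\leq C(d,q)\,r^{1-d}\int_{\Sigma_r}e^L\,(1+r^q\|\nabla L\|^q).$$
\end{lemma}

\proof We may suppose that $d\geq2$ and that the maximum of $L$ on $\Sigma_r$ is $L(\theta^*)=0$. A face through $\theta^*$ contains the segments $\{\theta^*+sv:0\leq s\leq r/\sqrt d\}$ for all unit vectors $v$ of an orthant of $\R^{d-1}$. In polar coordinates, it is enough to show that on each segment
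$$\int e^L(1+r^q\|\nabla L\|^q)\,s^{d-2}ds\geq c(d,q)\,r^{d-1}.$$
This is clear if $L\geq-2$ on the segment. Otherwise there is an interval $I$ on which $-2\leq L\leq-1$ and $\int_I\|\nabla L\|ds\geq1$. On $I$, (\ref{basic}) with $\theta'=\theta^*$ gives $\|\nabla L\|\geq1/(2s)$. Since $d-1-q\leq0$,
$$r^q\int_I\|\nabla L\|^qs^{d-2}ds\geq2^{1-q}r^q\int_I\|\nabla L\|s^{d-1-q}ds\geq2^{1-q}r^{d-1}.$$\fin

\section{The upper bounds}

We now assume (M$_q$) as well, and write $\PP,\E$ for $\PP_{\theta_0},\E_{\theta_0}$. All constants are uniform in $\theta_0\in K$.

\subsection{One block of observations}

Let $\Lambda=L-L(\theta_0)$ be the log-likelihood ratio of $m$ observations. By regularity, after decreasing $r_0$, there is $c_0>0$ such that on $B(\theta_0,r_0)$
$$2c_0\|\theta-\theta_0\|^2\leq\int\big(\sqrt{f(.,\theta)}-\sqrt{f(.,\theta_0)}\big)^2d\mu\leq C\|\theta-\theta_0\|^2 .$$
In particular
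\begin{equation}\label{hell}
\E\,e^{\Lambda(\theta)/2}\leq e^{-c_0m\|\theta-\theta_0\|^2}.
\end{equation}
We also need a lower tail. Let $\|\theta-\theta_0\|=w\leq r_0$ and $D=\ell_X(\theta)-\ell_X(\theta_0)$. Integration along $[\theta_0,\theta]$ and (M$_q$) give
$$\PP(D<-1)\leq C\int|f(.,\theta)^{1/q}-f(.,\theta_0)^{1/q}|^qd\mu\leq Cw^q.$$
By Taylor's formula, $e^{-D}\mathbf 1_{D\geq-1}\leq1-2(e^{D/2}-1)+C(e^{D/2}-1)^2$, and the right-hand side has expectation at most $1+Cw^2$. Markov's inequality, applied on the event where all $m$ increments are at least $-1$, yields
\begin{equation}\label{low}
\PP(\Lambda(\theta)<-y)\leq Cmw^q+Ce^{-y}\qquad\mbox{if }mw^2\leq1.
\end{equation}

\begin{lemma}\label{block}
Suppose that $r\leq r_0$, $M:=mr^2\geq1$ and $A_1^2mr^4\leq1$. Put $Z=\max_{\Sigma_r}\Lambda$, $c_1=c_0/(4d)$ and $c_2=1/(16d)$. For $\sigma\geq0$ and $0<t\leq r$,
\begin{align}
\PP(Z\geq\sigma-c_1M)&\leq Cmr^{2q}+CM^{d/2}e^{-c_2\sigma},\label{D1}\\
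\PP(Z\geq7\sigma r/t)&\leq Cmt^{2q}+CM^{d/2}e^{-c_2\sigma}.\label{D2}
\end{align}
If $d\leq q+1$, we also have $\E\,e^Z\leq CM^{q/2}$. The constant $C$ does not depend on $m,r,t,\sigma$.
\end{lemma}

\proof Take $w=\max(A_1t^2,\,tM^{-1/2}e^{-c_2\sigma})$. Then $w\leq t$, $mw^2\leq1$ and $(t/w)^d\leq M^{d/2}e^{\sigma/16}$. By (\ref{low}), the event
$$G=\big\{\min_{i,\pm}\Lambda(\theta_0\pm we_i)\geq-\sigma/2\big\}$$
fails with probability at most $Cmt^{2q}+Ce^{-c_2\sigma}$.

If $Z\geq7\sigma r/t$, then $Y(t)\geq\sigma$ by lemma \ref{scale}. If $G$ also occurs, lemma \ref{mid} gives a ball of radius $w/(4\sqrt d)$, contained in $B(\theta_0,t)$, on which $\Lambda\geq\sigma/4$. By (\ref{hell}) and Markov's inequality for $\int_{B(\theta_0,t)}e^{\Lambda/2}$, this has probability at most $C(t/w)^de^{-\sigma/8}$. This proves (\ref{D2}).

For (\ref{D1}) take $t=r$. If $Z\geq\sigma-c_1M$ and $G$ occurs, then $\Lambda\geq\sigma/4-c_1M/2$ on a ball of radius $w/(4\sqrt d)$ contained in the shell $r/(4\sqrt d)\leq\|\theta-\theta_0\|\leq r$. On this shell $\E\,e^{\Lambda/2}\leq e^{-c_1M/4}$, and Markov's inequality gives again the bound $C(r/w)^de^{-\sigma/8}$.

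The last assertion follows from lemma \ref{sob}, since $\E\,e^{\Lambda(\theta)}=1$ and, by the Marcinkiewicz--Zygmund inequality,
$$\E\big[e^{\Lambda(\theta)}\|\nabla\Lambda(\theta)\|^q\big]=\E_\theta\|\nabla L(\theta)\|^q\leq Cm^{q/2}.$$\fin

\subsection{Proof of theorem \ref{upper}}

We shall choose a large constant $M_0\geq1$, then a small constant $r_1$. Up to a change of $c$ and $C$, it is enough to treat $r\leq r_1$ and $nr^2\geq2M_0$. Put $m_0=\lceil M_0/r^2\rceil$ and split the sample into $N=\lfloor n/m_0\rfloor$ blocks, with sizes between $m_0$ and $2m_0$. Then
$$nr^2/(4M_0)\leq N\leq nr^2,$$
and lemma \ref{block} applies to each block, with $M_0\leq M\leq4M_0$. Let $Z_1,\ldots,Z_N$ be the corresponding independent maxima.

If $\|\mle-\theta_0\|\geq r$, the full log-likelihood has no critical point in the open cube bounded by $\Sigma_r$. Its maximum on the closed cube is then attained on $\Sigma_r$, so that
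\begin{equation}\label{sum}
\PP(\|\mle-\theta_0\|\geq r)\leq\PP(Z_1+\cdots+Z_N\geq0).
\end{equation}
(Gaining one dimension through a maximum principle is a classical device for monotone Sobolev functions, see \cite{Ma}.)

\medskip
\emph{a) The case $d\leq q+1$.} Note that $mr^{2q}\leq Mr^2$. By the Cauchy--Schwarz inequality and (\ref{D1}) with $\sigma=c_1M/2$,
$$\E\,e^{Z/2}\leq e^{-c_1M/4}+CM^{q/4}\big(Mr^2+M^{d/2}e^{-c_1c_2M/2}\big)^{1/2}.$$
This is at most $e^{-1}$ if $M_0$ is large and $r_1$ small. So (\ref{sum}) is at most $e^{-N}$.

\medskip
\emph{b) The general case.} Put $H=28q/c_2$ and $y_0=H\log(1/r)$. Integrating (\ref{D1}) over $0\leq\sigma\leq y_0+c_1M$ gives
$$\E\,e^{\min(Z,y_0)/H}\leq CM^{d/2}e^{-c_1M/H}+CMr\leq e^{-2},$$
again for $M_0$ large and $r_1$ small. From now on the constants may depend on $M_0$. We get $\PP(\sum_j\min(Z_j,y_0)\geq-HN)\leq e^{-N}$, and it remains to bound $\PP(\sum_j\xi_j\geq HN)$, where $\xi_j=(Z_j-y_0)_+$.

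For $y\geq y_0$ take $\sigma=(2q/c_2)\log(y/r)$ and $t=7\sigma r/y$. The choice of $H$ ensures that $t\leq r$ when $r_1$ is small. Then (\ref{D2}) gives
\begin{equation}\label{poly}
\PP(Z\geq y)\leq Cm\Big(\frac{r\log(y/r)}{y}\Big)^{2q}.
\end{equation}
The right-hand side decreases on $[1,\infty)$, so it bounds $\PP(\xi_j\geq y)$ for every $y\geq1$. Integration of (\ref{poly}) also gives
$$\E\,\xi_j+\E\,\xi_j^2\leq Cmr^{2q}(\log(1/r))^{2q}\leq Cr.$$
We use the Fuk--Nagaev inequality \cite{FN} in the following form, which is Bennett's inequality for the variables $\min(\xi_j,y)$: for independent $\xi_j\geq0$ and $x,y>0$,
$$\PP\Big(\sum(\xi_j-\E\,\xi_j)\geq x\Big)\leq\sum\PP(\xi_j>y)+\Big(\frac{e\sum\E\,\xi_j^2}{xy}\Big)^{x/y}.$$
Take $y=N$ and $x=2qN$. Since $\sum\E\,\xi_j\leq N$ for small $r_1$, and $H\geq2q+1$,
$$\PP\Big(\sum\xi_j\geq HN\Big)\leq Cn\Big(\frac{r\log(N/r)}N\Big)^{2q}+\Big(\frac{Cr}N\Big)^{2q}\leq Cn\Big(\frac{\log n}{nr}\Big)^{2q}.$$
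This proves (\ref{tail}).

\medskip
\emph{c) Asymptotic normality.} Take for $K$ a compact neighborhood of $\theta_0$, and write $J=J(\theta_0)$. Regular models are locally asymptotically normal (\cite[p.114]{IH}): for each $h$,
$$\Lambda_n(h):=L(\theta_0+h/\sqrt n)-L(\theta_0)=Q_n(h)+o_{\PP}(1),\quad Q_n(h)=(h,Jh_n)-\tfrac12(h,Jh),$$
where $h_n$ converges in law to $\mathcal N(0,J^{-1})$. By (\ref{tail}), $\widehat h_n=\sqrt n(\mle-\theta_0)$ is tight.

Fix $R\geq1\geq\delta>0$ and a finite $\delta/(4\sqrt d)$-net of $B(0,R)$. With probability tending to one, $|\Lambda_n-Q_n|\leq\delta^2$ at all the points $g$ and $g\pm\delta e_i$, with $g$ in the net. Suppose that this holds and that $h_n,\widehat h_n\in B(0,R)$. Let $g_0$ be a net point nearest to $h_n$, and $g$ one nearest to $(g_0+\widehat h_n)/2$. For large $n$, lemma \ref{mid} applies with center $\theta_0+g_0/\sqrt n$, $t=2R/\sqrt n$ and $w=\delta/\sqrt n$. As $\mle$ is a global maximum, it gives
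$$\Lambda_n(g)\geq\min_{i,\pm}\Lambda_n(g_0\pm\delta e_i).$$
Hence $Q_n(g)\geq Q_n(h_n)-C\delta^2$. It follows that $\|g-h_n\|\leq C\delta$ and then that $\|\widehat h_n-h_n\|\leq C\delta$, with $C$ independent of $R$ and $\delta$. Thus $\widehat h_n-h_n\to0$ in probability.\fin

\textbf{Remark C:} If all the $\ell_x$ are concave, (\ref{basic}) holds with $A=A_1=0$. The proof of (\ref{D1}) then produces no term $mr^{2q}$, and a single block of size $n$ gives a Gaussian bound in every dimension. The polynomial tails of theorem \ref{lower} therefore require likelihoods that are not concave.\fin

\subsection{Moments and links with error calculus}

\noindent\textbf{Proof of corollary \ref{moments}:} Put $T_n=\sqrt n\min(\|\mle-\theta\|,1)$. For $1\leq s\leq\sqrt n$ and $\theta\in K$,
$$\PP_\theta(T_n\geq s)\leq Ce^{-cs^2}+Cn^{1-q}(\log n)^{2q}s^{-2q}.$$
If $2q<p<4q-2$, the second term contributes at most $Cn^{1-2q+p/2}(\log n)^{2q}$ to $\E_\theta T_n^p$, and this tends to $0$. So $\E_\theta T_n^p$ is bounded, uniformly in $n$ and $\theta\in K$, for every $p<4q-2$. When $d\leq q+1$ the same holds for every $p$. Convergence follows by uniform integrability. In the remaining cases, theorem \ref{lower} (proved below) with $\varepsilon_n=1/\log(n+1)$ gives $\limsup_n\E_0T_n^p=\infty$.\fin

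Now let $\theta$ be the realization of a variable $V$ with law $\rho$, the observations being an $n$-sample of $P_\theta$ given $V=\theta$.

\begin{proposition}\label{gamma}
Consider a regular model fulfilling {\rm(U)}, in any dimension. Let $\rho$ have compact support in $\Theta$ and let $\psi:\Theta\to\R^l$ be bounded and of class $C^1$. For $\psi_*\rho$-almost every $a$,
$$n\,\E\big[(\psi(\mle)-a)(\psi(\mle)-a)^t\mid\psi(V)=a\big]\longrightarrow\E_\rho\big[\psi'J^{-1}(\psi')^t\mid\psi=a\big].$$
\end{proposition}

\proof For $\theta$ in the support of $\rho$ we have $\sqrt n\|\psi(\mle)-\psi(\theta)\|\leq CT_n$, and $\E_\theta T_n^3$ is uniformly bounded. The delta method gives the convergence of second moments given $V=\theta$. We conclude by dominated convergence.\fin

When the image error structure of \cite{BC} is defined, the limit is its matrix $\Gamma^V_\psi[Id](a)$. This is a version of \cite[Proposition 4.3.6]{BC} for an arbitrary dimension.

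\section{Construction of the example}

Here $k=d-1>q$. We write $\theta=(t,y)\in\R\times\R^k$, with $\|\theta\|\leq1$. Spoiling maximum likelihood by a sharply concentrated mixture component is an old idea, see \cite{KW}. The difficulty is to do so while keeping (M$_q$) and a single root for every sample.

\subsection{A family of funnels}

Fix $\kappa\in(0,1]$. For a large parameter $b$, put
$$\lambda=\frac\kappa{b^2},\qquad R=\frac{\log b}4,\qquad w=\lambda R^2,\qquad a=\frac{(k-q)b}4,$$
and, for $z>0$,
$$\nu(z)=\frac4z\Big(1+\frac{z^2}{\lambda^2}\Big)^{1/4},\qquad h(z)=\exp\int_w^z\nu(s)ds.$$
We shall use the elementary inequalities
\begin{equation}\label{nu}
4\max\big(1,\sqrt{z/\lambda}\big)\leq z\nu\leq4+4\sqrt{z/\lambda},\qquad-\nu/z\leq\nu'\leq0 .
\end{equation}
They imply that $z\nu^2\geq16b^2/\kappa$, that $\nu\geq2b/\sqrt\kappa$ for $z\leq2$, that $h/z^4$ and $\nu h^{1/4}$ are nondecreasing, and that
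\begin{equation}\label{hlow}
h(z)\geq(z/w)^4\exp\big(8\sqrt{z/\lambda}-8R\big)\qquad(z\leq w).
\end{equation}
Moreover $h/z^4$ extends to $z=0$ as a smooth function of $z^2$.

Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[0.9,1-2/R]$ and to $0$ outside $[0.81,1-1/R]$. Define the convex nondecreasing function $\Psi$ on $\R_+$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(s)=q\chi(s)/(1-s)^2$. With $D(s)=\max(1-s,1/R)$, integration gives
\begin{equation}\label{psi}
\Psi'\leq q/D,\qquad\Psi''\leq q/D^2,\qquad e^{-\Psi}\leq CD^q.
\end{equation}
For the last bound, use $\Psi'(s)\geq q/(1-s)-10q$ on $[0.9,1-2/R]$ and monotonicity. The constants in this subsection do not depend on $b$.

For $u\in\R^k$ with $\|u\|\leq1$, we set $z=\|y-tu\|\leq2$ and
$$W_0=\Psi(z^2/w^2),\qquad W_1=\cosh(bt)\,h(z),\qquad W=W_0+W_1,$$
$$g(u,\theta)=w^qe^{at-W}.$$
The function $g$ is positive and smooth. On the axis $y=tu$ it equals $w^qe^{at}$. The term $W_1$ closes the funnel around this axis, and $W_0$ softens the wall near the mouth.

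\begin{lemma}\label{info}
For $b$ large enough and every $\|\theta\|\leq1$,
$$\int_{\|u\|\leq1}g\,\big(1+\|\nabla\log g\|^q+\|\nabla^2\log g\|\big)\,du\leq C,$$
the derivatives being taken in $\theta$.
\end{lemma}

\proof Write $D=D(z^2/w^2)$ and put
$$G_0=\frac{1+z/w}{wD},\qquad G_1=\nu(z)\,(W_1+W_1^2)^{1/2}.$$
By (\ref{nu}), (\ref{psi}) and $\nu\geq b$, we have $\|\nabla W_i\|+\|\nabla^2W_i\|^{1/2}\leq CG_i$. Also $G_0\geq1/w\geq\max(1,a)$ for large $b$. It is therefore enough to bound $\int g\,(G_0^q+G_1^q)du$. Since $W_1\geq(z/w)^4$ for $z\geq w$, (\ref{psi}) gives
\begin{equation}\label{G0}
e^{-W}G_0^q\leq Cw^{-q}e^{-W_1/2}.
\end{equation}

\emph{a) Suppose $|t|\leq1/b$.} Then $e^{at}\leq C$ and $h\leq W_1\leq2h$, and it suffices to show that $e^{-W}G_1^q\leq Cw^{-q}$. For $z\geq w$ this follows from (\ref{psi}), $D=1/R$ and $\nu\leq\nu(w)\leq8R/w$. For $z\leq w$ put $s=R(1-z/w)$. Then $D\leq(1+2s)/R$, $\nu h^{1/4}\leq\nu(w)\leq8R/w$, and $h\leq e^{-\nu(w)(w-z)}\leq e^{-4s}$. Hence
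$$DG_1\leq CD\nu h^{1/2}\leq Cw^{-1}(1+2s)e^{-s}\leq C/w,$$
and (\ref{psi}) applies again.

\emph{b) Suppose $|t|>1/b$.} Define $z_t\leq w$ by $\cosh(bt)h(z_t)=1$. For $z\leq z_t$ we have $G_1\leq\sqrt2\,\nu(z_t)$, because $\nu h^{1/2}$ is nondecreasing. For $z\geq z_t$ we have $G_1\leq\nu(z_t)(1+W_1)$ and $W_1\geq(z/z_t)^4$. As $\nu(z_t)\leq8R/z_t$, these bounds and (\ref{G0}) give
$$e^{-W}(G_0^q+G_1^q)\leq C(R/z_t)^qe^{-(z/z_t)^4/2}.$$
Integrating over $u\in\R^k$,
$$\int g\,(G_0^q+G_1^q)du\leq CR^qe^{at}(z_t/w)^{k-q}(w/|t|)^k .$$
By (\ref{hlow}), $(z_t/w)^4\leq2e^{8R-b|t|}$. The choice of $a$ then gives $e^{at}(z_t/w)^{k-q}\leq Ce^{2kR}=Cb^{k/2}$. Finally $w/|t|\leq R^2/b$, so the integral is at most $CR^{q+2k}b^{-k/2}$, which is bounded.\fin

\subsection{A common correction of the Hessians}

The functions $W$ are not convex. We show that they all become convex once the same small acceleration is added to a straight motion. This acceleration is a friction which pushes the velocity towards the radial direction.

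For $\zeta\in\R^k$ put $\Phi(\zeta)=\zeta\min(b,\kappa/\|\zeta\|)$. This map is monotone, being the gradient of a convex radial function. For $\xi\in\R^k$ define
$$F(\theta,\xi)=-{\rm sign}(t)\,\Phi(\xi-y/t)\quad\mbox{if }t\neq0,\qquad F(\theta,\xi)=0\quad\mbox{if }t=0.$$
Then $\|F\|\leq\kappa$, and $F$ does not depend on $u$.

\begin{lemma}\label{conv}
For $b$ large enough, the following holds for all $\|u\|\leq1$, $\|\theta\|\leq1$ and $v=(\tau,\xi)\in\R\times\R^k$. Put $\sigma=\|\xi-\tau u\|$.

1) If $\sigma\geq4\sqrt\kappa\,|\tau|$, then $\nabla^2W(v,v)\geq\frac{\sigma^2}4\|\nabla_yW\|$.

2) If $\tau=1$, then $\nabla^2W(v,v)+(\nabla_yW,F(\theta,\xi))\geq0$.
\end{lemma}

\proof At $z=0$ the first two derivatives of $W$ vanish. Suppose $z>0$, and put $\omega=(y-tu)/z$ and $\alpha=(\xi-\tau u,\omega)$. Then $|\alpha|\leq\sigma$ and $\nabla_yW_i=(\partial_zW_i)\omega$, with $\partial_zW_0\geq0$ and $\partial_zW_1=\nu W_1$. Differentiating twice, and using $\Psi''\geq0$ and $\nu'\geq-\nu/z$, we obtain
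\begin{align}
\nabla^2W_0(v,v)&\geq(\sigma^2/z)\,\partial_zW_0,\label{H0}\\
\frac{\nabla^2W_1(v,v)}{W_1}&\geq b^2\tau^2+2b\tanh(bt)\,\tau\nu\alpha+\nu^2\alpha^2+\frac\nu z(\sigma^2-2\alpha^2).\label{H1}
\end{align}
The first three terms on the right of (\ref{H1}) add up to at least $(b|\tau|-\nu|\alpha|)^2$.

1) If $|\alpha|\leq\sigma/2$, the right-hand side of (\ref{H1}) is at least $\nu\sigma^2/(2z)$. Otherwise $\nu|\alpha|\geq b\sigma/\sqrt\kappa\geq4b|\tau|$, so that $(b|\tau|-\nu|\alpha|)^2\geq\frac9{16}\nu^2\alpha^2\geq2\nu\alpha^2/z$, and the same bound holds. We conclude with (\ref{H0}) and $z\leq2$.

2) For $t=0$ the claim follows from (\ref{H0}), (\ref{H1}) and $z\nu\geq4$. Since $W$ is even and $F$ is odd in $\theta$, we may suppose $t>0$. We have $\xi-y/t=(\xi-u)-(z/t)\omega$. The monotonicity and the form of $\Phi$ therefore give
\begin{equation}\label{fric}
(F,\omega)\geq-\alpha\min(b,\kappa/\sigma),\qquad(F,\omega)\geq0\ \mbox{ if }\alpha\leq z/t .
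\end{equation}
Put $Q_i=\nabla^2W_i(v,v)+(F,\omega)\,\partial_zW_i$ and $s=\nu|\alpha|$. The last term of (\ref{H1}) is at least $-s^2/(z\nu)\geq-s^2/4$.

If $\alpha\geq0$, we get
\begin{equation}\label{margin}
Q_1/W_1\geq b^2+\tfrac34s^2-bs\geq\tfrac23b^2 .
\end{equation}
If $\alpha<0$ and $\sigma^2\geq2\alpha^2$, then clearly $Q_1\geq0$. If $\alpha<0$ and $\sigma^2<2\alpha^2$, then
$$Q_1/W_1\geq(b-s)^2-\frac{s^2}{z\nu}+\min\Big(bs,\frac{\kappa\nu}{\sqrt2}\Big).$$
For $s\geq2b$ the first term is at least $s^2/4$. For $s\leq2b$ we have both $s^2/(z\nu)\leq bs/2$ and $s^2/(z\nu)\leq4b^2/(z\nu)\leq\kappa\nu/4$. Hence $Q_1\geq0$ in all cases.

It remains to treat the case $Q_0<0$. By (\ref{H0}) and (\ref{fric}), it requires
$$z>0.9w,\qquad\alpha>z/t,\qquad\kappa>\sigma^2/z>z/t^2.$$
Then $bt>\sqrt{z/\lambda}>R\sqrt{0.9}$. From (\ref{hlow}) at $0.9w$ and the monotonicity of $h/z^4$,
$$W_1\geq\tfrac12e^{(9\sqrt{0.9}-8)R}(z/w)^4\geq\tfrac12e^{R/2}(z/w)^4.$$
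So (\ref{margin}) gives $Q_1\geq\frac13b^2e^{R/2}(z/w)^4$. On the other hand, by (\ref{psi}),
$$Q_0\geq-\kappa\,\partial_zW_0\geq-\frac{2q\kappa Rz}{w^2}=-\frac{2qb^2}R\,\frac zw .$$
As $z/w>0.9$, we have $Q_0+Q_1\geq0$ for large $b$.\fin

\subsection{Proof of theorem \ref{lower}}

\emph{a) The model.} For $j\geq1$ let $U_j$ be the closed ball of $\R^k$ with center $2^{-j}e_1$ and radius $\gamma_j=2^{-j-3}$, and let $U_j'$ be the concentric ball of radius $2\gamma_j$. The $U_j'$ are disjoint, and $U_j'$ is at distance at least $\gamma_j$ from every $U_i$ with $i\neq j$.

Let $g_j$, $F_j$ and $a_j$ correspond to $\kappa_j=\gamma_j^2/(16d)$ and to a parameter $b_j$. It will be chosen in d), large enough for the two preceding lemmas. Take $\delta_j>0$, independent of $b_j$, such that $\delta_j$ times the constant of lemma \ref{info} is at most $1/10$. The smooth function
$$\pi_j(\theta)=\delta_j\int_{U_j}g_j(u,\theta)\,du$$
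and its first two derivatives are then bounded in norm by $1/10$.

An observation is a pair $X=(X',X'')$ with independent components.
\begin{itemize}
\item[-] $X'$ is a finite word. Its length is $m\geq1$ with probability $\beta(1-\beta)^{m-1}$, where $\beta=(1-\|\theta\|^2)/10$. Given the length, its letters are independent, and take the value $s\in\{-1,1\}^d$ with probability $e^{(s,\theta)}/\prod_i2\cosh\theta_i$.
\item[-] $X''$ takes the value $(j,*)$ with probability $2^{-j}(1-\pi_j(\theta))$, and a value $(j,u)$, $u\in U_j$, with density $2^{-j}\delta_jg_j(u,\theta)$. In the second case we speak of a \emph{funnel of type $j$}.
\end{itemize}

\emph{b) Regularity.} The density is positive and smooth in $\theta$ on the open unit ball. The first letter identifies $\theta$, and gives $J\geq(\cosh1)^{-2}I$. The length of the word has geometric tails, uniformly on compact sets. So the information of $X'$ is continuous and its score has locally bounded moments of all orders. By lemma \ref{info}, the score of $X''$ has a bounded moment of order $q$, and its information is a sum $\sum2^{-j}J_j$ with $J_j$ continuous and uniformly bounded.

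Thus (M$_q$) holds and $J$ is continuous. When a density is $C^1$ in $\theta$ and its information is finite, continuous and invertible, its square root is continuously differentiable in $L^2$ (\cite[Proposition 2.1.1]{BKRW}). The model is therefore regular.

\medskip
\emph{c) Hypothesis} (U). Let $B_x$ be the log-likelihood of the word, to which we add $\log(1-\pi_j)$ if $x''=(j,*)$. Up to a constant, $\ell_x$ is $B_x$, or $B_x+\log g_i(u,.)$ if $x''$ is a funnel $(i,u)$. Put $\Omega=m+(1-\|\theta\|^2)^{-1}$, where $m$ is the length of the word. The Hessians of $\log\beta$, of $\log(1-\beta)$, of the log-likelihood of one letter and of $\log(1-\pi_j)$ are respectively at most
$$-\frac{2}{1-\|\theta\|^2}I,\qquad\frac29I,\qquad-0.41\,I,\qquad\frac19I.$$
Adding them, and bounding the gradients in the same way, we find
\begin{equation}\label{bulk}
\nabla^2B_x\leq-\frac\Omega6I,\qquad\|\nabla B_x\|\leq3\sqrt d\,\Omega .
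\end{equation}

Fix $\theta$ and $v=(\tau,\xi)\neq0$, normalized so that $\tau\in\{0,1\}$. Set $F=F_j(\theta,\xi)$ if $\tau=1$ and $\xi\in U_j'$ for some $j$, and $F=0$ otherwise. We claim that
\begin{equation}\label{spray}
\nabla^2\ell_x(v,v)+(\nabla_y\ell_x,F)<0\qquad\mbox{for every observation }x.
\end{equation}
For $B_x$ this follows from (\ref{bulk}), since $3\sqrt d\,\kappa_j<1/6$ and $\|v\|\geq1$ when $F\neq0$. A term $\log g_i(u,.)$ is $-W$ plus an affine function of $t$. If $\tau=1$ and $\xi\in U_i'$, its contribution is nonpositive by part 2) of lemma \ref{conv}. In the other cases $\sigma\geq\gamma_i\tau\geq4\sqrt{\kappa_i}\,\tau$, so part 1) applies. The contribution is again nonpositive, because either $F=0$, or $\xi\in U_j'$ with $j\neq i$ and $\|F\|\leq\kappa_j\leq\gamma_j^2/4\leq\sigma^2/4$. This proves (\ref{spray}).

Sum (\ref{spray}) over a sample. At a critical point of $L$ the term containing $F$ vanishes, so every critical point has a negative definite Hessian. Moreover $L$ tends to $-\infty$ at the boundary, because of $\log\beta$. Hence $L$ has a global maximum, and each ascending gradient trajectory converges to one of the isolated critical points. Their basins of attraction are open and disjoint, and they cover the ball. By connectedness there is only one critical point. (This is the uniqueness criterion of \cite{MSS}.) Thus (U) holds.

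\medskip
\emph{d) The large errors.} At $\theta=0$ we have $W=0$. A funnel of type $j$ therefore has probability
$$p_j=2^{-j}\pi_j(0)=c_j\Big(\frac{\log b_j}{b_j}\Big)^{2q},$$
where $c_j>0$ does not depend on the sequence $(b_i)$.

Suppose $b_1,\ldots,b_{j-1}$ are chosen. By (\ref{bulk}) there is $K_j\geq1$, independent of $b_j,b_{j+1},\ldots$, with the following property. For any sample of size $n$ whose words have total length at most $20n$, the sum of all the terms $B_x$ and of the terms $\log g_i$ with $i<j$ has oscillation at most $K_jn$ on $\{\|\theta\|\leq3/4\}$. Choose a large integer $n_j>n_{j-1}$, and define $b_j$ by $a_j=5K_jn_j$. We take $n_j$ so large that lemmas \ref{info} and \ref{conv} apply and that
\begin{equation}\label{choice}
4\varepsilon_{n_j}n_j^{1-2q}(\log n_j)^{2q}\leq n_jp_j\leq2^{-j-1}.
\end{equation}
This is possible because $b_j/n_j$ is fixed and $\varepsilon_n\to0$.

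Let $n=n_j$. Consider the event that the words have total length at most $20n$, and that the sample contains exactly one funnel of type $j$ and none of higher type. The mean length of a word is $10$, and $n\sum_{i\geq j}p_i\leq1/2$. By independence, the probability of this event is at least
$$\frac12\,np_j\Big(1-\sum_{i\geq j}p_i\Big)^{n-1}\geq\frac{np_j}4 .$$
On this event let $(j,u)$ be the funnel, and put $\theta^*=(1/2,u/2)$. This point lies on the axis and has norm less than $3/4$. Since $W\geq0$, every $\theta$ with $\|\theta\|\leq1/4$ satisfies
$$L(\theta^*)-L(\theta)\geq\frac{a_j}2-\frac{a_j}4-K_jn>0 .$$
Hence $\|\mle\|>1/4$, and (\ref{choice}) completes the proof.\fin

\textbf{Remark D:} The large errors do not come from the boundary of $\Theta$. On every ball $B(0,s)$ with $s<1$, the information is bounded above and below, and distinct parameters are uniformly separated in Hellinger distance in the sense of \cite[Proposition 4.3.6]{BC}, by compactness. Step d) applies unchanged to a maximizer of the likelihood restricted to $B(0,s)$, for any $s\in[3/4,1)$.\fin

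\section{Conclusion}

For regular models with $C^2$ likelihoods, uniqueness of the root for every sample forces the approximate concavity (\ref{basic}). In every finite dimension this gives asymptotic efficiency and, for compactly supported priors and bounded $C^1$ changes of variables, the interpretation of $\Gamma_\psi^V$ as a limit of quadratic risks. The stronger one-dimensional statements stop at dimension three. From dimension four onwards, the quadratic term in (\ref{basic}) allows errors of fixed size with a probability of any order smaller than $n^{-3}(\log n)^4$, along a subsequence, and six is the first order at which a moment can diverge. We have used second derivatives only in proposition \ref{semi}, and we do not know whether the upper bounds persist for likelihoods of class $C^1$.

\begin{thebibliography}{99}
\bibitem{BD} L. P. Barnes, A. Dytso, Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator, arXiv:2605.07107 (2026).
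\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov, J. A. Wellner, \emph{Efficient and Adaptive Estimation for Semiparametric Models}, Johns Hopkins University Press, 1993.
\bibitem{BC} N. Bouleau, C. Chorro, Error structures and parameter estimation, arXiv:math/0612258 (2006), whose numbering we follow. Short version in C. R. Acad. Sci. Paris, Ser. I 338 (2004), 305--310.
\bibitem{Br} V.-E. Brunel, Geodesically convex M-estimation in metric spaces, arXiv:2305.03215 (2023).
\bibitem{FN} D. Kh. Fuk, S. V. Nagaev, Probability inequalities for sums of independent random variables, Theory Probab. Appl. 16 (1971), 643--660.
\bibitem{Ha} S. J. Haberman, Concavity and estimation, Ann. Statist. 17 (1989), 1631--1661.
\bibitem{IH} I. A. Ibragimov, R. Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.
\bibitem{KW} J. Kiefer, J. Wolfowitz, Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, Ann. Math. Statist. 27 (1956), 887--906.
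\bibitem{MSS} T. M\"akel\"ainen, K. Schmidt, G. P. H. Styan, On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples, Ann. Statist. 9 (1981), 758--767.
\bibitem{Ma} J. J. Manfredi, Weakly monotone functions, J. Geom. Anal. 4 (1994), 393--402.
\bibitem{ML} J. E. Mart\'{\i}nez-Legaz, What is invexity with respect to the same $\eta$?, Taiwanese J. Math. 13 (2009), 753--755.
\bibitem{Ni} W. Niemiro, Asymptotics for M-estimators defined by convex minimization, Ann. Statist. 20 (1992), 1514--1533.
\bibitem{Sp} V. Spokoiny, Parametric estimation. Finite sample theory, Ann. Statist. 40 (2012), 2877--2909.
\bibitem{Yo} N. Yoshida, Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations, Ann. Inst. Statist. Math. 63 (2011), 431--479.
\end{thebibliography}

\end{document}
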